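\documentclass{article}
\usepackage[british]{babel}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ux}{\underline{x}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\title{The spiked cumulant model, simply:\\
likelihood ratios, low-degree bounds, and one power series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A direction that leaves no trace in the mean or covariance of a data set can still be detected from its higher-order cumulants. For the spiked cumulant model with $n$ samples in $d$ dimensions, Sz\'ekely, Bardone, Gerace and Goldt found an exact formula for the norm of the likelihood ratio, and showed that the norm of its low-degree projection has a threshold at $n\approx d^2$. How much calculation do these results need? We derive both, with their stated constants, from one identity for the noise stability of the likelihood ratio. The exact formula follows because correlations multiply along a Gaussian Markov chain. Low-degree hardness follows by evaluating the function in that formula at a single point. The proof needs neither a Gaussian integral in several variables nor a count of multi-indices.
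\end{abstract}

\section{Introduction}

Whitening a data set removes all the information in its first two moments. If the whitened inputs are Gaussian in every direction but one, how many samples reveal that they are not pure noise? And how many are needed if the test must be a polynomial of low degree?

Sz\'ekely et al.~\cite{szekely} address these questions with two theorems, which serve as benchmarks for their experiments on neural networks. Their Theorem~2 expresses the norm of the \emph{likelihood ratio} (LR) $L$ through an explicit function $f(\beta,\lambda)$ of the signal strength $\beta$ and the overlap $\lambda$ of two spikes. Their Theorem~5 bounds the norm of the \emph{low-degree likelihood ratio} (LDLR) $L^{\le D}$ from both sides. The two proofs are separate. The first evaluates a two-dimensional Gaussian integral. The second computes Hermite coefficients in $nd$ variables, using integration by parts and the addition and multiplication formulas, and then counts $n\times d$ integer matrices with constraints on their rows and columns.

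In this paper we give one short, self-contained proof of both theorems. Our \textbf{main contributions} are the following:
\begin{itemize}
\item We obtain the exact formula by composing three Gaussian transitions (Theorem~\ref{thm:lr}).
\item We show that the same function controls the low-degree norm:
\[
\|L^{\le D}\|^2\le f\bigl(\beta,\sqrt{D/d}\bigr)^n .
\]
Since $f(\beta,s)=1+O(s^4)$, this gives hardness below the quadratic threshold at once. The inequality has a one-line proof, which replaces the counting step of earlier arguments (Proposition~\ref{prop:point}).
\item We read the two explicit bounds of \cite[Theorem~5]{szekely} off the Taylor coefficients of $f^n$ (Theorem~\ref{thm:ldlr}).
\end{itemize}

\subsection{Further related work}

\paragraph{Non-Gaussian component analysis} The closest earlier proofs are those of Mao and Wein~\cite{mao} and Dudeja and Hsu~\cite{dudeja}, and that of Damian et al.~\cite{damian} for single-index models. As \cite{szekely} points out, its low-degree theorem follows with other constants from \cite{dudeja}. These works already reduce the dependence on the spike to the moments of the overlap. In particular, our equation~\eqref{eq:degree} is a form of \cite[Lemma~6.4]{mao}, whose spiked Wishart case is due to Bandeira, Kunisky and Wein~\cite{bkw}. The three proofs expand the likelihood ratio over tuples of $n$ Hermite degrees and then estimate the sum over admissible tuples. We omit both steps: \eqref{eq:degree} comes from the identity that proves the exact formula, and the product over samples stays in the closed form $f^n$.

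\paragraph{Overlaps and low-degree bounds} The Hermite series for the correlation of two hidden-direction laws goes back to Diakonikolas, Kane and Stewart~\cite{dks}. It leads to low-degree bounds through the equivalence with statistical queries~\cite{brennan}. The idea that degree $D$ corresponds to overlap $\sqrt{D/d}$ belongs to the Franz--Parisi criterion of Bandeira et al.~\cite{fp}, which Chen et al.~\cite{chen} extend to hidden-direction models by way of statistical queries. Proposition~\ref{prop:point} is a direct version of this correspondence, with no truncation of the overlap; we have not seen it stated before. De and Kunisky~\cite{de} use generating functions in all the data coordinates to obtain low-degree bounds for other models.

\paragraph{Gaussian noise} Our tools are classical: Mehler's kernel~\cite{mehler}, the spectral formula for noise stability~\cite{odonnell}, and the bound on a coefficient of a positive series by a value of the series~\cite{flajolet}. The damping of the Hermite coefficients of a hidden direction by Gaussian noise appears in \cite[Lemma~16]{szekely}, and is used for diffusion models in~\cite{wang}. We keep the two-replica averaging of~\cite{szekely}.

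\section{The data model}

Under the null hypothesis $\mathbb Q$, the rows $x^1,\dots,x^n$ of the data matrix $\ux$ are independent standard Gaussian vectors in $\R^d$. Under the alternative $\mathbb P$, we draw one spike $u$ uniformly from $\{\pm1\}^d$, put $\bar u=u/\sqrt d$, and set
\begin{equation}\label{eq:model}
x^\mu=S\bigl(\sqrt\beta\,g^\mu\bar u+z^\mu\bigr),\qquad
S=I-\frac{\beta}{1+\beta+\sqrt{1+\beta}}\,\bar u\bar u^\top .
\end{equation}
Here $\beta>0$ is fixed, the $z^\mu$ are standard Gaussian vectors, the $g^\mu$ are copies of a fixed scalar variable $g$, and all these variables are independent of each other and of $u$.

The whitening matrix $S$ fixes $\bar u^\perp$ and multiplies $\bar u$ by $(1+\beta)^{-1/2}$. Given $u$, a sample is therefore standard Gaussian on $\bar u^\perp$, and its remaining coordinate is the independent variable
\begin{equation}\label{eq:coordinate}
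\bar u\cdot x=\sqrt\rho\,g+\sqrt{1-\rho}\,w,\qquad \rho:=\frac{\beta}{1+\beta}.
\end{equation}
Throughout, $w$ denotes a fresh standard Gaussian variable.

\section{When does the spike become detectable?}

Let $L=L_{n,d}=\mathrm d\mathbb P/\mathrm d\mathbb Q$, and let $L^{\le D}$ be its orthogonal projection in $L^2(\mathbb Q)$ onto the polynomials of degree at most $D$. With $h_k$ the monic Hermite polynomials, write $a_k:=\E h_k(g)$. We work under the hypothesis of~\cite{szekely}.

\begin{assumption}[Latent variable]\label{ass}
The variable $g$ is symmetric, has variance one, and satisfies $\E e^{g^2/2}<\infty$. There is a constant $\Lambda>0$ such that $a_k\le\Lambda^kk!$ for all $k$.
\end{assumption}

Thus $a_0=1$, $a_2=0$, and $a_k=0$ for odd $k$, while $a_4=\E g^4-3$ is the fourth cumulant $\kappa_4^g$.

\subsection{Unrestricted tests: the LR norm}

\begin{theorem}[{\cite[Theorem 2]{szekely}}]\label{thm:lr}
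Under Assumption~\ref{ass}, for all $n,d\ge1$,
\begin{equation}\label{eq:lr}
\|L_{n,d}\|^2=\sum_{j=0}^d\binom dj\frac1{2^d}\,f\Bigl(\beta,\frac{2j}d-1\Bigr)^n,
\end{equation}
where, with $g'$ an independent copy of $g$,
\begin{equation}\label{eq:f}
f(\beta,s):=\frac{1+\beta}{\sqrt{(1+\beta)^2-\beta^2s^2}}\;
\E\exp\left(\frac{g^2+g'^2}2-\frac{(1+\beta)\bigl((1+\beta)(g^2+g'^2)-2\beta sgg'\bigr)}{2(1+\beta)^2-2\beta^2s^2}\right).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:lr}. From now on we abbreviate $f(s)=f(\beta,s)$ and set $\chi:=f(1)-1$, a finite constant that does not depend on $n$ or $d$.

\subsection{Polynomial tests: the LDLR norm}

A bounded value of $\|L^{\le D}\|$ at slightly superlogarithmic degree is a standard form of evidence against efficient tests~\cite{hopkins,kwb}. The next statement is enough to locate the threshold.

\begin{proposition}[One-point bound]\label{prop:point}
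Under Assumption~\ref{ass}, for $4\le D\le d$,
\begin{equation}\label{eq:point}
1+\frac{(\rho^2\kappa_4^g)^2}{24}\,\frac n{d^2}
\;\le\;\|L_{n,d}^{\le D}\|^2
\;\le\; f\bigl(\sqrt{D/d}\bigr)^n
\;\le\;\exp\Bigl(\chi D^2\frac n{d^2}\Bigr).
\end{equation}
\end{proposition}

The full theorem also contains two explicit estimates, which we state non-asymptotically.

\begin{theorem}[{\cite[Theorem 5]{szekely}}]\label{thm:ldlr}
Let Assumption~\ref{ass} hold. There is an absolute constant $d_0$ such that, for $d\ge d_0$ and $4\le\lfloor D/4\rfloor\le n$,
\begin{equation}\label{eq:lower}
\|L_{n,d}^{\le D}\|^2\ge
\left(\frac1{\lfloor D/4\rfloor}\Bigl(\frac{\beta^2\kappa_4^g}{(1+\beta)^2}\Bigr)^2\frac n{d^2}\right)^{\lfloor D/4\rfloor}.
\end{equation}
For all $n,d,D\ge1$,
\begin{equation}\label{eq:upper}
\|L_{n,d}^{\le D}\|^2\le
1+\sum_{m=1}^D\Bigl(\frac{\Lambda^2\beta}{1+\beta}\Bigr)^m m^{4m}\Bigl(\frac n{d^2}\Bigr)^{m/4}.
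\end{equation}
In particular, if $n\asymp d^\theta$ and $D(n)\asymp\log^{1+\varepsilon}n$ with $\theta>0$ and $0<\varepsilon<1$, then both bounds hold for all large $d$. In this regime,
\begin{equation}\label{eq:limit}
\lim_{d\to\infty}\|L_{n,d}^{\le D(n)}\|=
\begin{cases}
1&\text{if }\theta<2,\\
+\infty&\text{if }\theta>2\text{ and }\kappa_4^g\ne0.
\end{cases}
\end{equation}
\end{theorem}

We prove both statements in Appendix~\ref{app:ldlr}. The condition $\kappa_4^g\neq0$ is implicit in \cite{szekely}, where the model is introduced as having a non-trivial fourth cumulant. Appendix~\ref{app:scope} shows that the divergence can fail without it.

\subsection{The gap between the two thresholds}

Theorem~\ref{thm:lr} gives
\begin{equation}\label{eq:stat}
2^{-d}(1+\chi)^n\le\|L_{n,d}\|^2\le(1-2\chi n/d)^{-1/2},
\end{equation}
where the upper bound requires $2\chi n<d$ (see the end of Appendix~\ref{app:ldlr}). If $\kappa_4^g\ne0$, then $\chi>0$ and we recover the three regimes of~\cite{szekely}. Both norms tend to one for $\theta<1$, only the full norm diverges for $1<\theta<2$, and both diverge for $\theta>2$.

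\section{Concluding perspectives}

Both thresholds of the spiked cumulant model are properties of the function $f$. The full norm feels its value at overlap one, which has probability $2^{-d}$, and this gives the scale $n\approx d$. The low-degree norm is controlled by its value at overlap $\sqrt{D/d}$, and the fourth-order flatness of $f$ at zero gives the scale $n\approx d^2$. The constant $\Lambda$ plays no part in either conclusion, as the authors of \cite{szekely} suspected for the low-degree bound. It would be interesting to find a similarly short argument for non-Gaussian null hypotheses.

\appendix

\section{Mathematical details}

\subsection{Notation and Hermite polynomials}

For $|r|\le1$, call $ra+\sqrt{1-r^2}\,w$ an \emph{$r$-step} from $a\in\R$. An $r$-step followed by an $s$-step is an $rs$-step, since the result is Gaussian with mean $rsa$ and variance $1-r^2s^2$. For $|r|<1$, the density of an $r$-step from $a$, relative to the standard Gaussian law, is Mehler's kernel
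\begin{equation}\label{eq:kernel}
K_r(a,y)=\frac{\exp\bigl(\frac{y^2}2-\frac{(y-ra)^2}{2(1-r^2)}\bigr)}{\sqrt{1-r^2}}
=\frac{\exp\bigl(\frac{a^2+y^2}2-\frac{a^2+y^2-2ray}{2(1-r^2)}\bigr)}{\sqrt{1-r^2}} .
\end{equation}
The second form shows that $K_r$ is symmetric, and the first then gives
\begin{equation}\label{eq:kbound}
K_r(a,y)=K_r(y,a)\le e^{a^2/2}/\sqrt{1-r^2}.
\end{equation}

The Hermite polynomials are defined by $e^{sy-s^2/2}=\sum_kh_k(y)s^k/k!$. We use two textbook facts about them \cite[Section~11.2]{odonnell}. The first is that they are eigenfunctions of a step:
\begin{equation}\label{eq:eigen}
\E\,h_k\bigl(ra+\sqrt{1-r^2}\,w\bigr)=r^kh_k(a).
\end{equation}
The second follows from the first by Parseval's identity. Let $X$ be a standard Gaussian vector, and obtain $X'$ by taking independent $t$-steps from its coordinates. For square-integrable $F$ and $|t|\le1$,
\begin{equation}\label{eq:stability}
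\E\,F(X)F(X')=\sum_{m\ge0}t^m\|F^{=m}\|^2 .
\end{equation}
Here $F^{=m}=F^{\le m}-F^{\le m-1}$, with $F^{\le-1}=0$, are the mutually orthogonal components of $F$ of each degree. In one dimension, $\|F^{=k}\|^2=\langle F,h_k\rangle^2/k!$.

\subsection{LR analysis}\label{app:lr}

Put $\eta=\sqrt\rho$ and $\ell(y):=\E_gK_\eta(g,y)$. By \eqref{eq:coordinate}, the coordinate of a sample along the spike is an $\eta$-step from $g$, so its density relative to the standard Gaussian law is $\ell$. Hence
\begin{equation}\label{eq:L}
L(\ux)=\E_u\prod_{\mu=1}^n\ell(\bar u\cdot x^\mu).
\end{equation}
Both $\ell$ and $L$ are bounded, by \eqref{eq:kbound} and $\E e^{g^2/2}<\infty$.

\begin{lemma}\label{lem:one}
Let $y,y'$ be jointly Gaussian standard variables with correlation $s\in[-1,1]$. Then
\[
\E\,\ell(y)\ell(y')=f(s)=\sum_{k\ge0}b_ks^k,\qquad b_k:=\frac{\rho^ka_k^2}{k!}.
\]
\end{lemma}

\begin{proof}
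Start at $a$ and take an $\eta$-step, an $s$-step and another $\eta$-step. The first two points visited have the law of $(y,y')$ weighted by $K_\eta(a,y)$, and the three steps together make a $\rho s$-step. Writing the density of the endpoint at $a'$ in these two ways gives
\[
\E\bigl[K_\eta(a,y)K_\eta(y',a')\bigr]=K_{\rho s}(a,a').
\]
This holds for every $a'$, since both sides are continuous in $a'$ by \eqref{eq:kbound} and dominated convergence. Averaging over $a=g$ and $a'=g'$ gives $\E\,\ell(y)\ell(y')=\E K_{\rho s}(g,g')$. By the second form in \eqref{eq:kernel}, this is exactly \eqref{eq:f}.

For the series, apply \eqref{eq:stability} to $\ell$. By \eqref{eq:eigen}, $\langle\ell,h_k\rangle=\E h_k(\eta g+\sqrt{1-\eta^2}\,w)=\eta^ka_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lr}]
Let $v$ be an independent copy of $u$, and let $\lambda=\bar u\cdot\bar v$. Draw $\ux\sim\mathbb Q$, and obtain $\ux'$ by taking independent $t$-steps from its entries. Given $u$ and $v$, the $n$ pairs $(\bar u\cdot x^\mu,\bar v\cdot x'^\mu)$ are independent standard Gaussian pairs with correlation $t\lambda$. So \eqref{eq:stability}, \eqref{eq:L} and Lemma~\ref{lem:one} give
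\begin{equation}\label{eq:master}
\sum_{m\ge0}t^m\|L^{=m}\|^2=\E\,L(\ux)L(\ux')=\E\,f(t\lambda)^n,\qquad |t|\le1 .
\end{equation}
The overlap $\lambda$ is the mean of $d$ independent uniform signs, so it equals $2j/d-1$ with probability $\binom dj2^{-d}$. Taking $t=1$ proves \eqref{eq:lr}.
\end{proof}

\subsection{LDLR analysis}\label{app:ldlr}

\subsubsection{Proof of Proposition~\ref{prop:point}}

Write $f(s)^n=\sum_mc_ms^m$. The $b_k$ are non-negative with sum $1+\chi$, so the $c_m$ are non-negative and summable. Since $b_0=1$ and $b_1=b_2=b_3=0$,
\begin{equation}\label{eq:flat}
c_0=1,\qquad c_1=c_2=c_3=0,\qquad c_4=nb_4,\qquad f(s)\le1+\chi s^4\quad(|s|\le1).
\end{equation}
Comparing powers of $t$ in \eqref{eq:master} gives $\|L^{=m}\|^2=c_m\E\lambda^m$, and therefore
\begin{equation}\label{eq:degree}
\|L^{\le D}\|^2=\sum_{m=0}^Dc_m\,\E\lambda^m .
\end{equation}
Each moment of a uniform sign lies between zero and the same moment of $w$. Replacing the $d$ signs in $\lambda$ by Gaussians thus gives, for $m\ge1$,
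\begin{equation}\label{eq:moments}
0\le\E\lambda^m\le d^{-m/2}\,\E w^m\le(m/d)^{m/2}.
\end{equation}
The upper bounds in \eqref{eq:point} now take one line:
\[
\|L^{\le D}\|^2\le\sum_{m\ge0}c_m(D/d)^{m/2}=f\bigl(\sqrt{D/d}\bigr)^n\le e^{\chi nD^2/d^2}.
\]
For the lower bound, keep the terms $m=0$ and $m=4$ of \eqref{eq:degree}, and use $b_4=(\rho^2\kappa_4^g)^2/24$ and $\E\lambda^4\ge(\E\lambda^2)^2=d^{-2}$. \qed

\subsubsection{Proof of Theorem~\ref{thm:ldlr}}

The limits \eqref{eq:limit} follow from \eqref{eq:point}, because $4\le D(n)\le d$ for large $d$, $nD(n)^2/d^2\to0$ for $\theta<2$, and $n/d^2\to\infty$ for $\theta>2$. It remains to obtain the particular constants in \eqref{eq:lower} and \eqref{eq:upper}.

\paragraph{Lower bound} By the central limit theorem and Fatou's lemma,
\[
\liminf_{d\to\infty}d^8\,\E\lambda^{16}\ge\E w^{16}=2027025>24^4 .
\]
Choose $d_0$ so that $\E\lambda^{16}\ge(24/d^2)^4$ for $d\ge d_0$. Let $k=\lfloor D/4\rfloor$, so that $4\le k\le n$. Jensen's inequality gives $\E\lambda^{4k}\ge(24/d^2)^k$. Moreover, $f(s)^n$ dominates $(1+b_4s^4)^n$ coefficient by coefficient, so $c_{4k}\ge\binom nkb_4^k\ge(nb_4/k)^k$. The term $m=4k$ of \eqref{eq:degree} is therefore at least $\bigl(24b_4n/(kd^2)\bigr)^k$, which is the right-hand side of \eqref{eq:lower}.

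\paragraph{Upper bound} Assumption~\ref{ass} bounds $a_k$ only from above, so we first bound $|a_k|$. At $s=1/(2\Lambda)$,
\[
\sum_{k\ge0}a_k\frac{s^k}{k!}=\E e^{sg-s^2/2}>0 .
\]
The exchange of sum and expectation is justified by $\sum_k|h_k(g)|s^k/k!\le e^{s|g|+s^2/2}$. The $k$th term on the left is at most $2^{-k}$, so the positive terms add up to at most $2$, and no term can be below $-2$. Hence, for $k\ge1$,
\[
|a_k|\le2(2\Lambda)^kk!\le(4\Lambda)^kk!,\qquad\text{so}\qquad b_k\le(16\Lambda^2\rho)^kk! .
\]
Now fix $m\ge4$ and put $t=(16\Lambda^2\rho\,m\,n^{1/4})^{-1}$. For $4\le k\le m$ we have $b_kt^k\le k!/(m^kn)\le1/(mn)$. Since $c_m$ depends only on $b_0,\dots,b_m$,
\[
c_mt^m\le\Bigl(\sum_{k=0}^mb_kt^k\Bigr)^n\le(1+1/n)^n\le e .
\]
Together with \eqref{eq:moments}, this gives
\[
c_m\E\lambda^m\le e\,16^m\,m^{3m/2}\,(\Lambda^2\rho)^m(n/d^2)^{m/4}.
\]
Finally, $e\,16^m\le32^m\le m^{5m/2}$ for $m\ge4$. Summing over $m$ in \eqref{eq:degree} proves \eqref{eq:upper}. \qed

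\subsubsection{Consequences for the full norm}

The lower bound in \eqref{eq:stat} is the term $j=d$ of \eqref{eq:lr}, and $\chi\ge b_4>0$ when $\kappa_4^g\neq0$. For the upper bound, \eqref{eq:flat} gives $0\le f(\lambda)\le e^{\chi\lambda^2}$. Expanding the exponential and applying \eqref{eq:moments}, we get
\[
\|L\|^2\le\E e^{\chi n\lambda^2}\le\E e^{\chi nw^2/d}=(1-2\chi n/d)^{-1/2}.
\]

\subsection{Scope and limitations}\label{app:scope}

The divergence in \eqref{eq:limit} needs $\kappa_4^g\ne0$. Let $g$ take the values $0,\sqrt3,-\sqrt3$ with probabilities $\frac23,\frac16,\frac16$. It satisfies Assumption~\ref{ass} with $\Lambda=e^{\sqrt3+1/2}$, since $|h_k(g)|/k!\le e^{|g|+1/2}$. Its fourth cumulant vanishes, so $f(s)\le1+\chi s^6$. The middle inequality of \eqref{eq:point} then gives $\|L^{\le D(n)}\|\to1$ for every $\theta<3$.

Like the theorems of \cite{szekely}, our results are statements about norms. Divergence of a norm does not by itself provide a successful test, and reading a bounded low-degree norm as hardness for all efficient algorithms remains conjectural.

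\end{document}
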